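\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\mcF}{\mathcal{F}}
\newcommand{\mcG}{\mathcal{G}}
\newcommand{\mcH}{\mathcal{H}}
\newcommand{\mcK}{\mathcal{K}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\mcN}{\mathcal{N}}
\newcommand{\mcP}{\mathcal{P}}
\newcommand{\mcQ}{\mathcal{Q}}
\newcommand{\mcR}{\mathcal{R}}
\newcommand{\mcU}{\mathcal{U}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\dd}{\mathsf{d}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}

\title{Exploratory Control for Latent Factors of Unknown Law:\\
Minimax Exponents and a Limit to Annealing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
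\maketitle

\begin{abstract}
We study episodic control of a diffusion whose drift is a bounded function of the action multiplied by a latent process. The latent process is independent of the noise and unaffected by the actions, and its law is unknown. We assume that it is bounded in $L^2$ and concentrates exponentially on dilates of a known symmetric convex set of paths with metric entropy $O(\epsilon^{-1/s})$. We prove that $N$ episodes of non-degenerate randomized actions, drawn at a fixed temperature on a fine enough grid, determine the observation laws and the values of all history-dependent strategies to within $N^{-s/(2s+1)+o(1)}$. If the entropy bound is sharp, no adaptive design estimates these laws with a better exponent, even when the latent process is deterministic. The resulting regret is $N^{(2s+1)/(3s+1)+o(1)}$, and for standard smoothness classes this exponent is optimal in the worst case over control problems. Annealing can fail: for every polynomial rate there is a linear-quadratic problem in which actions that converge to the optimum at that rate under one law force linear regret under another. With a known control gain and a linear-quadratic criterion, regret $N^{1/(2s+1)+o(1)}$ is attained without exploration.
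\end{abstract}

\section{Introduction}

Randomizing actions is the usual way to learn in reinforcement learning. \citet{WZZ} give a continuous-time formulation in which an entropy reward makes randomization optimal. \citet{DJ} extend it to Tsallis entropy and to a drift given by a general latent process. Their agent knows the law of that process. They leave open the analysis of a continual learning loop, in which she fits a model, explores, and fits again. This paper asks whether exploration can teach an agent a latent factor for which she has no model, and how quickly.

There are reasons to expect a negative answer. The optimal action is a nonlinear functional of the whole observed path. In discrete time, partially observed problems can need a number of episodes that is exponential in the number of decision times \citep{KAL}, and here that number is unbounded. Importance sampling is unavailable, because the law of an exploratory episode is typically singular with respect to the law of the strategy to be evaluated. Finally, we allow the control gain to be latent as well, so actions change what is observed and estimation does not separate from control.

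We show that the problem nevertheless has the same exponent as estimating \emph{one deterministic path} in white noise. Suppose the latent paths are bounded in $L^2$ and concentrate on dilates of a symmetric convex set with metric entropy of order $\epsilon^{-1/s}$. Then $N$ episodes of exploration at a fixed temperature, on a fine grid, give a model that predicts the outcome of every history-dependent strategy to within $N^{-s/(2s+1)+o(1)}$. We need no Markov property, no bound on the number of hidden states, and no observability condition on those states. The rate is $N^{-1/3+o(1)}$ for bounded regime-switching factors with bounded jump intensity. It is $N^{-1/4+o(1)}$ for bounded Lipschitz functions of an Ornstein--Uhlenbeck (OU) process.

The temperature matters. In fully observed linear-quadratic models, \citet{STZ} obtain square-root regret, up to logarithms, by lowering it polynomially. We show that with a latent gain, actions which settle at a polynomial rate can lead to linear regret. A rule that always works in our setting is to keep the temperature fixed and to explore in few episodes.

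Regret bounds in continuous time mostly concern finitely many unknown coefficients \citep{BGHZ,STZ} or an unknown kernel with an observed signal \citep{NZ}. Work on latent drifts and gains usually takes their law as given \citep{CJ,CKM}. In discrete time, \citet{LCSJ} treat finitely many hidden states under an observability condition. Closest to us are \citet{KECM}, who study bandits with finitely many latent contexts. We take from them the idea that moments of the latent variable control all history-dependent strategies. Their bounds are exponential in the smaller of the horizon and the number of contexts, and both may be infinite here.

Without control, our observations form a Gaussian mixture on Wiener space. \citet{DM} estimate its density at a polynomial rate by Hermite expansion, when the second moments of the signal's coefficients decay at a stretched exponential rate. In finite dimensions, moment tensors and metric entropy are established tools for such mixtures \citep{DWYZ,JPW,CW}. Our estimator is the Bayes mixture of \citet{YB}. The new ingredients are two. The first is an inequality showing that one exploratory strategy distinguishes models almost as well as all strategies together. The second is that passing from a convex set of paths to all mixtures over it does not increase the entropy exponent. For $s\le 1/2$ this follows the convex hull argument of \citet{CKP}. For $s>1/2$ that argument fails, and we combine Chevet's inequality with a theorem of \citet{Pisier}.

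Section \ref{sec:model} sets out the model and the optimal learning rate. Section \ref{sec:relation} relates exploratory strategies to arbitrary ones and proves the upper bound. Section \ref{sec:continual} treats regret and annealing, Section \ref{sec:known} treats a known gain, and Section \ref{sec:conclusion} concludes. The remaining proofs are in the appendix.

\section{Continuous-Time Model}\label{sec:model}

We first describe a single episode and the class of latent laws. We then introduce exploration and state the main result. Throughout, $c$ and $C$ are positive constants that may change from line to line. They do not depend on the number of episodes, the latent law, the strategy or the time grid.

\subsection{Standard Control Model}

Let $\mcH=L^2([0,T];\R^d)$, with norm $\|\cdot\|$. The latent factor $A$ is a random element of $\mcH$ with law $\mu$, independent of a Brownian motion $W$. Actions lie in a Borel subset $\mcU$ of a Euclidean space. The agent observes
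\begin{equation}\label{eqn:Y}
 dY_t=\phi(\nu_t)\cdot A_t\,dt+dW_t\,,\qquad Y_0=0\,,
\end{equation}
where $\phi:\mcU\to\R^d$ is known and measurable, $|\phi|\le1$, and $\phi(\mcU)$ spans $\R^d$.

We use the weak formulation. Under a reference measure $\P^0$, let $Y$ be a Brownian motion and let $u=(u_i)_{i\ge0}$ be an independent i.i.d.\ sequence of uniform variables. A \emph{strategy} $\nu$ is a $\mcU$-valued process that is progressively measurable for $\mcF_t=\sigma(u,Y_r:r\le t)$. Put
\[
 L^\nu_a=\exp\Big\{\int_0^T\phi(\nu_t)\cdot a_t\,dY_t-\frac12\int_0^T(\phi(\nu_t)\cdot a_t)^2dt\Big\}\,,
 \qquad L^\nu_\mu=\int L^\nu_a\,\mu(da)\,.
\]
The triple $(A,Y,u)$ has law $\mu(da)\,L^\nu_a\,d\P^0$, and the observations $(Y,u)$ have law $\P^\nu_\mu=L^\nu_\mu\,\P^0$. The performance criterion is
\begin{equation}\label{eqn:J}
 J^\nu_\mu=\E^\nu_\mu\Big[G(Y,\nu)+\int_0^T\psi(\nu_t)\cdot A_t\,dt\Big]\,,\qquad J^*_\mu=\sup_\nu J^\nu_\mu\,.
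\end{equation}
Here $\psi$ is known and bounded, and $G$ is a known functional of the paths with $\sup_\nu\E^0[G^2]<\infty$.

For example, $\mcU=[-1,1]$, $\phi(\nu)=(1,\nu)/\sqrt2$ and $A=\sqrt2\,(\alpha,\gamma)$ give
\begin{equation}\label{eqn:gain}
 dY_t=(\alpha_t+\gamma_t\,\nu_t)\,dt+dW_t\,.
\end{equation}
This is the controlled state of \citet{DJ}, with bounded actions and with both the drift $\alpha$ and the gain $\gamma$ latent. Their linear-quadratic criterion has the form \eqref{eqn:J}.

Write $\mcN(S,\epsilon)$ for the least number of balls of radius $\epsilon$ that cover $S$. Fix $R,s>0$ and a compact, convex, symmetric set $\mcK\subset\mcH$ such that
\begin{equation}\label{eqn:K}
 \log\mcN(\mcK,\epsilon)\le C\,\epsilon^{-1/s}\qquad\text{for all }\epsilon>0\,.
\end{equation}
The agent knows only that $\mu$ belongs to the convex class
\begin{equation}\label{eqn:P}
 \mcP=\Big\{\mu:\ \mu(\|a\|\le R)=1\ \text{ and }\ \mu\big(r^{\max(s,1/2)}\,\mcK\big)\ge1-e^{-r}\ \text{ for all }r\ge1\Big\}\,.
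\end{equation}

Two cases illustrate this class; see \citet{ET} for their entropy, which is of exact order $\epsilon^{-1/s}$. In each, $R$ and the radius of $\mcK$ are taken large enough.
\begin{itemize}
\item $\mcK$ is a ball of functions of bounded variation and $s=1$. Then $\mcP$ contains the law of every pure jump process with given bounds on its values and jump intensity, because the number of jumps has a Poisson tail.
\item $\mcK$ is a ball of the Besov space $B^s_{2,\infty}$. Then $\mcP$ contains the law of a bounded Lipschitz function of an OU process ($s=1/2$), or of a fractional Brownian motion with Hurst index $s$. This follows from \citet{CKR} and Fernique's theorem.
\end{itemize}
In both cases $\mcK$ contains a centered ball of the H\"older space $C^s$. An untransformed OU process is excluded by the bound $\|A\|\le R$.

\subsection{Control Model with Exploration}

We randomize on a grid $t_i=i\,\Delta t$ of $[0,T]$, with the information structure of \citet[Section 2.2]{DJ}. Let $\mcG_i$ be generated by $Y$ up to $t_i$ and by $u_0,\dots,u_{i-1}$. Fix $\varsigma>0$. A strategy is \emph{exploratory} if at each $t_i$ it uses $u_i$ to draw an action from a $\mcG_i$-measurable distribution $\pi_i$, holds this action until $t_{i+1}$, and satisfies
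\begin{equation}\label{eqn:explore}
 \Sigma_i:=\int\phi(\nu)\,\phi(\nu)^\top\,\pi_i(d\nu)\succeq\varsigma\,I\,.
\end{equation}
Such strategies exist for small $\varsigma$. In \eqref{eqn:gain}, the matrix $\Sigma_i$ has trace at most one and determinant $\mathrm{Var}(\pi_i)/4$, so a lower bound on the variance suffices. The $q$-Gaussian laws produced by Tsallis entropy therefore qualify when their temperature is fixed and they are conditioned to lie in $[-1,1]$. Their location in $[-1,1]$ is arbitrary. It may, for instance, be the best action under the current model.

For $a\in\mcH$, let $\Pi a$ be the function obtained by averaging over grid cells, and let $\bar a_i=\Delta t^{-1/2}\int_{t_i}^{t_{i+1}}a_t\,dt$. We measure the coarseness of the grid by
\[
 \eta=\sup_{\mu\in\mcP}\int\big(\|a-\Pi a\|+\max_i|\bar a_i|\big)\,\mu(da)\,.
\]
The integrand is $2$-Lipschitz in $a$ and tends to zero pointwise as $\Delta t\to0$. It therefore tends to zero uniformly on compact sets, and $\eta\to0$ by \eqref{eqn:P}. In the bounded variation case, $\eta=O(\sqrt{\Delta t})$.

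The agent faces $N$ episodes, each with a fresh copy of $(A,W,u)$. A \emph{learner} chooses the strategy $\nu^n$ of episode $n$ from the earlier observations. She never sees $A$. To define her estimate, let
\[
 m_k(\mu)=\int a^{\otimes k}\mu(da)\,,\qquad
 \dd(\mu,\mu')^2=\sum_{k\ge1}\frac{3^k}{k!}\,\|m_k(\mu)-m_k(\mu')\|^2\,,
\]
where tensors carry the Hilbert norm. Let $\mcQ\subset\mcP$ be a smallest net of $\mcP$ of radius $\epsilon_N=N^{-s/(2s+1)}$ for $\dd$. It is finite by Lemma \ref{lem:entropy} below. Writing $L^n_{\mu'}$ for $L^{\nu^n}_{\mu'}$ evaluated on episode $n$, set
\begin{equation}\label{eqn:posterior}
 \mu_n=\frac{\sum_{\mu'\in\mcQ}\mu'\,\prod_{j<n}L^j_{\mu'}}{\sum_{\mu'\in\mcQ}\prod_{j<n}L^j_{\mu'}}\,,
 \qquad \widehat\mu=\frac1N\sum_{n=1}^N\mu_n\,.
\end{equation}
Thus $\mu_n\in\mcP$ is the posterior mean model before episode $n$. It does not depend on $G$ or $\psi$ except through the data.

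\subsection{Optimal Learning Rate}

We write $\TV$ for total variation distance and $\KL$ for relative entropy.

\begin{proposition}[Learning by exploration]\label{prop:main}
Suppose that every episode uses an exploratory strategy, possibly chosen from the earlier episodes, on a grid with $\eta\le N^{-1/2}$. For every $\delta>0$ there is $C$ such that, for all $\mu\in\mcP$,
\[
 \E\Big[\sup_\nu\Big(\TV(\P^\nu_\mu,\P^\nu_{\widehat\mu})+|J^\nu_\mu-J^\nu_{\widehat\mu}|\Big)\Big]\le C\,N^{-\frac{s}{2s+1}+\delta}\,.
\]
The supremum is over all strategies, exploratory or not.
\end{proposition}
\begin{proof}
See Section \ref{sec:proof_main}.
\end{proof}

A strategy that is optimal for $\widehat\mu$ therefore loses at most twice this amount, in expectation, against $J^*_\mu$. The benchmark is an agent who knows $\mu$, filters exactly, and probes optimally within each episode.

\begin{proposition}[Optimality of the exponent]\label{prop:lower}
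Suppose also that $\log\mcN(\mcK,\epsilon)\ge c\,\epsilon^{-1/s}$ for small $\epsilon$. For every learner and every estimator $\widetilde\mu$ based on her $N$ episodes, there is a point mass $\mu\in\mcP$ with
\[
 \E\Big[\sup_\nu\TV(\P^\nu_\mu,\P^\nu_{\widetilde\mu})\Big]\ge c\,N^{-\frac{s}{2s+1}}\,.
\]
\end{proposition}
\begin{proof}
See Appendix \ref{app:lower}.
\end{proof}

Replacing an unknown path by an unknown law on paths thus leaves the exponent unchanged. Moreover, i.i.d.\ random actions already attain it.

\section{Exploratory and Standard Relation}\label{sec:relation}

We show that $\dd$ controls every strategy, that one exploratory strategy almost controls $\dd$, and that $\mcP$ is small for $\dd$.

\subsection{Comparison of Strategies}

\begin{lemma}[Moments control all strategies]\label{lem:all}
For all $\mu,\mu'\in\mcP$ and every strategy $\nu$,
\[
 \KL(\P^\nu_\mu\,\|\,\P^\nu_{\mu'})^{1/2}+\TV(\P^\nu_\mu,\P^\nu_{\mu'})+|J^\nu_\mu-J^\nu_{\mu'}|\le C\,\dd(\mu,\mu')\,.
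\]
Moreover, $|J^\nu_\mu|\le C$ and $\E^0[(L^\nu_\mu)^2]\le e^{R^2}$.
\end{lemma}
\begin{proof}
Add to the reference space an independent $d$-dimensional Brownian motion $W'$. With $\phi_t=\phi(\nu_t)$, define
\[
 dZ_t=\phi_t\,dY_t+(I-\phi_t\phi_t^\top)^{1/2}\,dW'_t\,.
\]
By L\'evy's theorem, $Z$ is a Brownian motion under $\P^0$. Let $\mathcal E_a=\exp\{\int a\cdot dZ-\|a\|^2/2\}$ and $f_\mu=\int\mathcal E_a\,\mu(da)$. Given $\mcF_T$, the variable $\int a\cdot dZ$ is Gaussian with mean $\int\phi\cdot a\,dY$ and variance $\|a\|^2-\int(\phi\cdot a)^2dt$. This gives the first identity below, and Girsanov's theorem then gives the second:
\begin{equation}\label{eqn:lift}
 L^\nu_\mu=\E^0[f_\mu\,|\,\mcF_T]\,,\qquad
 J^\nu_\mu=\E^0\Big[f_\mu\,\Big(G+\int_0^T\psi(\nu_t)\cdot dZ_t\Big)\Big]\,.
\end{equation}

Write $\|\cdot\|_p$ for the $L^p(\P^0)$ norm. The $k$-th Wiener chaos of $f_\mu-f_{\mu'}$ has squared $L^2$ norm $\|m_k(\mu)-m_k(\mu')\|^2/k!$. Hypercontractivity \citep[Chapter 5]{Janson} states that $\|f\|_4^2\le\sum_k3^k\|f^{(k)}\|_2^2$, where the $f^{(k)}$ are the chaos components of $f$. Hence $\|f_\mu-f_{\mu'}\|_4\le\dd(\mu,\mu')$. By convexity, $\|f_\mu\|_2\le e^{R^2/2}$ and $\|1/f_{\mu'}\|_2\le e^{3R^2/2}$. Conditioning decreases relative entropy, so
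\[
 \KL(\P^\nu_\mu\,\|\,\P^\nu_{\mu'})\le\E^0\big[(f_\mu-f_{\mu'})^2/f_{\mu'}\big]\le e^{3R^2/2}\,\dd(\mu,\mu')^2\,.
\]
The other claims follow from \eqref{eqn:lift} and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}[Exploration controls the moments]\label{lem:explore}
For every $\delta\in(0,1)$ there is $C$ such that, for all $\mu,\mu'\in\mcP$ and every exploratory strategy $\nu$,
\[
 \dd(\mu,\mu')\le C\,\Big(\KL(\P^\nu_\mu\,\|\,\P^\nu_{\mu'})^{1/2}+\eta\Big)^{1-\delta}\,.
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:explore}.
\end{proof}

\citet{DJ} note that randomization leaves no trace in the state as $\Delta t\to0$. It does leave a trace in the products of the actions with the increments of the state. These reveal every coordinate of $A$ at once, though with more noise than a targeted strategy would face. The extra noise costs a factor $C^k$ for moments of order $k$. The weight of those moments decays like $C^k/\sqrt{k!}$, so the total cost is subpolynomial.

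\subsection{Size of the Model Class}\label{sec:proof_main}

\begin{lemma}[Entropy of latent laws]\label{lem:entropy}
For every $\delta>0$ there is $C$ such that, for $0<\epsilon\le1$, the class $\mcP$ contains an $\epsilon$-net for $\dd$ with at most $\exp(C\epsilon^{-1/s-\delta})$ elements.
\end{lemma}
\begin{proof}
See Appendix \ref{app:entropy}.
\end{proof}

Convexity of $\mcK$ is natural here, since the means of the laws on any set fill its convex hull.

\begin{proof}[Proof of Proposition \ref{prop:main}]
Choose $\mu^*\in\mcQ$ with $\dd(\mu,\mu^*)\le\epsilon_N$. The likelihood is linear in the latent law, so \eqref{eqn:posterior} telescopes to
\[
 \prod_{n=1}^NL^n_{\mu_n}=\frac1{|\mcQ|}\sum_{\mu'\in\mcQ}\prod_{n=1}^NL^n_{\mu'}\ge\frac1{|\mcQ|}\prod_{n=1}^NL^n_{\mu^*}\,.
\]
Divide by $\prod_nL^n_\mu$, then take logarithms and expectations. By Lemmas \ref{lem:all} and \ref{lem:entropy}, every learner satisfies
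\begin{equation}\label{eqn:sumKL}
 \sum_{n=1}^N\E\,\KL(\P^{\nu^n}_\mu\,\|\,\P^{\nu^n}_{\mu_n})\le\log|\mcQ|+C\,N\epsilon_N^2\le C\,N^{\frac1{2s+1}+\delta}\,.
\end{equation}
If all episodes are exploratory, convexity of $\dd$, Lemma \ref{lem:explore} and Jensen's inequality give
\[
 \E\,\dd(\mu,\widehat\mu)\le\frac1N\sum_{n=1}^N\E\,\dd(\mu,\mu_n)\le C\,\big(N^{-\frac s{2s+1}+\frac\delta2}+\eta\big)^{1-\delta}\,.
\]
Since $\delta$ is arbitrary, Lemma \ref{lem:all} completes the proof.
\end{proof}

\section{Continual Learning}\label{sec:continual}

We now charge the agent for exploring. Her regret is
\[
 \mcR_N(\mu)=\sum_{n=1}^N\E\big[J^*_\mu-J^{\nu^n}_\mu\big]\,.
\]

\subsection{Fixed Temperature}

For the lower bound we use a problem of costly observation. Let $d=1$ and $\nu=(\nu',\nu'')\in[0,1]\times[-1,1]$, and take
\begin{equation}\label{eqn:sensing}
 dY_t=\nu'_t\,A_t\,dt+dW_t\,,\qquad J^\nu_\mu=\E^\nu_\mu\int_0^T\big(\nu''_t\,A_t-(\nu'_t)^2\big)\,dt\,.
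\end{equation}

\begin{proposition}[Minimax regret]\label{prop:regret}
(i) For every problem of the form \eqref{eqn:Y}--\eqref{eqn:J} and every $N$, there is a learner such that, for every $\delta>0$,
\[
 \sup_{\mu\in\mcP}\mcR_N(\mu)\le C\,N^{\frac{2s+1}{3s+1}+\delta}\,.
\]
(ii) Suppose $\mcK$ contains a centered ball of $C^s$. In problem \eqref{eqn:sensing}, every learner has $\sup_{\mu\in\mcP}\mcR_N(\mu)\ge c\,N^{(2s+1)/(3s+1)}$. Every strategy $\widetilde\nu$ chosen after $N$ episodes has $\sup_{\mu\in\mcP}\E[J^*_\mu-J^{\widetilde\nu}_\mu]\ge c\,N^{-s/(2s+1)}$.
\end{proposition}
\begin{proof}
See Appendix \ref{app:regret}.
\end{proof}

The learner in (i) explores at a fixed temperature in a vanishing fraction of the episodes. Restarting her on blocks of doubling length removes the need to know $N$ and gives a loop of fitting, exploring and refitting. The lower bound uses a reward that is not observed. We do not claim that the regret exponent is optimal when $\psi=0$.

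\subsection{Vanishing Temperature}

The more common practice is to explore in every episode at a decreasing temperature $\lambda_n$. For $q>1$, the $q$-Gaussian of \citet{DJ} has support of width proportional to $\lambda_n^{1/(q+1)}$. If $\lambda_n$ and the error in the location both decay polynomially, the actions therefore converge polynomially to the optimum. The next result shows that such convergence can be incompatible with learning, whatever estimator is used. Consider the problem with a latent gain
\begin{equation}\label{eqn:cold}
 dY_t=A_t\,\nu_t\,dt+dW_t\,,\quad|\nu_t|\le1\,,\qquad
 J^\nu_\mu=\E^\nu_\mu\Big[Y_T-Y_{T/2}-K\int_0^T\nu_t^2\,dt\Big]\,.
\end{equation}

\begin{proposition}[Failure of polynomial annealing]\label{prop:cold}
Suppose $\mcK$ contains a centered ball of $C^s$. For every $\beta>0$ there are $K>0$ and finitely supported laws $\mu^{(0)},\mu^{(1)}\in\mcP$ with the following properties in problem \eqref{eqn:cold}.
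\begin{enumerate}
\item[(i)] Under $\mu^{(0)}$, the unique optimal strategy is $\nu=0$.
\item[(ii)] Consider any learner who plays infinitely many episodes. If $\|\nu^n\|=O(n^{-\beta})$ with positive probability under $\mu^{(0)}$, then $\liminf_{N\to\infty}\mcR_N(\mu^{(1)})/N>0$.
\end{enumerate}
\end{proposition}
\begin{proof}
See Appendix \ref{app:cold}.
\end{proof}

The two laws share their first $k$ moments. An episode with actions of size $\rho$ costs about $\rho^2$, but yields information only of order $\rho^{2k+2}$ about which law holds. Many weak experiments therefore cannot replace a few strong ones.

\section{The Case of a Known Gain}\label{sec:known}

We finally return to the continuous-time linear-quadratic model of \citet{DJ}, with unit volatility and a known constant gain $\gamma$. Here $d=1$, $\phi\equiv1$, and the law $\P_\mu$ of the observations does not depend on the strategy. Strategies are real valued and square integrable. We replace \eqref{eqn:J} by
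\[
 J^\nu_\mu=\E_\mu\Big[-B\,X_T^2+\int_0^T\big(D_tX_t\nu_t-C_tX_t^2-K_t\nu_t^2\big)\,dt\Big]\,,\qquad X_t=x_0+Y_t+\gamma\int_0^t\nu_r\,dr\,.
\]
The coefficients $C_t$, $D_t$ and $K_t>0$ are deterministic and continuous. We assume that
\[
 p'_t=C_t-K_t\,b_t^2\,,\qquad p_T=-B\,,\qquad b_t=\frac{2\gamma p_t+D_t}{2K_t}\,,
\]
has a solution on $[0,T]$. Define
\[
 \kappa(t,r)=2p_r\,e^{\gamma\int_t^rb_v\,dv}\,,\qquad V_t=\int_t^T\kappa(t,r)\,A_r\,dr\,,\qquad h^\mu_t=\E_\mu[V_t\,|\,\mcF_t]\,.
\]

\begin{proposition}[Regret with a known gain]\label{prop:known}
Let $\mu_n$ be given by \eqref{eqn:posterior}. The learner $\nu^n_t=b_tX_t+\gamma h^{\mu_n}_t/(2K_t)$ satisfies $\sup_{\mu\in\mcP}\mcR_N(\mu)\le C\,N^{1/(2s+1)+\delta}$ for every $\delta>0$. If $\gamma B\ne0$ and $\mcK$ contains a centered ball of $C^s$, then every learner has $\sup_{\mu\in\mcP}\mcR_N(\mu)\ge c\,N^{1/(2s+1)}$.
\end{proposition}
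\begin{proof}
See Appendix \ref{app:known}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For exogenous latent factors in the class \eqref{eqn:P}, randomized actions on a fine grid identify the outcome of every strategy with the exponent of estimating a single path. The shape of the exploratory distribution, and hence the Tsallis index, affects only the constant in our bound. The temperature has a larger role, since lowering it polynomially can prevent learning when the gain is latent.

Several questions remain. Our results are statistical: the net $\mcQ$ is large, and we do not give an efficient way to optimize the fitted model. The factor $N^{o(1)}$ has not been determined. It would also be useful to remove the bound on $\|A\|$, to let actions move the latent factor, and to learn from one long trajectory.

\section*{Appendix}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{\Alph{subsection}}

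\subsection{Proof of Lemma \ref{lem:explore}}\label{app:explore}

Define the $\R^d$-valued, $\mcG_{i+1}$-measurable variables
\[
 \zeta_i=\Sigma_i^{-1}\phi(\nu_{t_i})\,\frac{Y_{t_{i+1}}-Y_{t_i}}{\sqrt{\Delta t}}\,.
\]
Given $A=a$ and $\mcG_i$, the action has law $\pi_i$ and is independent of the next increment of $W$. The conditional mean of $\zeta_i$ is therefore $\bar a_i$, which does not depend on the past. Under $\P^0$, the conditional mean is zero and $\E^0[|\zeta_i|^4\,|\,\mcG_i]\le3\varsigma^{-4}$.

For a deterministic array $v$ of tensors $v_{i_1\dots i_k}\in(\R^d)^{\otimes k}$, put
\[
 S_v=\sum_{i_1<\dots<i_k}\langle v_{i_1\dots i_k},\zeta_{i_1}\otimes\dots\otimes\zeta_{i_k}\rangle\,.
\]
Successive conditioning gives
\begin{equation}\label{eqn:unbiased}
 \E^\nu_\mu[S_v]=\sum_{i_1<\dots<i_k}\int\langle v_{i_1\dots i_k},\bar a_{i_1}\otimes\dots\otimes\bar a_{i_k}\rangle\,\mu(da)\,.
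\end{equation}

Group the terms of $S_v$ by their last factor, so that $S_v=\sum_i\sum_{j=1}^d\zeta_i^j\,S_{v(i,j)}$. Each $S_{v(i,j)}$ is a $\mcG_i$-measurable form of degree $k-1$, and $\sum_{i,j}\|v(i,j)\|^2=\|v\|^2$. The inequalities of Burkholder and Minkowski give
\[
 \|S_v\|_4^2\le C\sum_i\Big\|\sum_j\zeta_i^j\,S_{v(i,j)}\Big\|_4^2\le C\,\varsigma^{-2}\sum_{i,j}\|S_{v(i,j)}\|_4^2\,.
\]
By induction, $\|S_v\|_4\le C^k\|v\|$. Write $L=L^\nu_\mu$, $L'=L^\nu_{\mu'}$ and $h=\KL(\P^\nu_\mu\|\P^\nu_{\mu'})^{1/2}$. We have $\|\sqrt L-\sqrt{L'}\|_2\le h$, and $\|\sqrt L+\sqrt{L'}\|_4\le C$ by Lemma \ref{lem:all}. By H\"older's inequality,
\begin{equation}\label{eqn:test}
 \big|\E^\nu_\mu[S_v]-\E^\nu_{\mu'}[S_v]\big|\le\|\sqrt L-\sqrt{L'}\|_2\,\|\sqrt L+\sqrt{L'}\|_4\,\|S_v\|_4\le C^k\,h\,\|v\|\,.
\end{equation}

Let $\Pi_k$ project $\mcH^{\otimes k}$ onto the tensors that are constant on products of grid cells and vanish where two cells coincide. The tensor $M_k=m_k(\mu)-m_k(\mu')$ is symmetric. Hence \eqref{eqn:unbiased} and \eqref{eqn:test} give $\|\Pi_kM_k\|\le\sqrt{k!}\,C^kh$.

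For $\|a\|\le R$ we have $\|a^{\otimes k}-(\Pi a)^{\otimes k}\|\le kR^{k-1}\|a-\Pi a\|$. The part of $(\Pi a)^{\otimes k}$ with a repeated cell has squared norm at most
\[
 \binom k2R^{2k-4}\sum_i|\bar a_i|^4\le k^2R^{2k-2}\max_i|\bar a_i|^2\,.
\]
Thus $\|M_k-\Pi_kM_k\|\le2kR^{k-1}\eta$. We also have $\|M_k\|\le2R^k$. Taking a geometric mean of the two resulting bounds,
\[
 \frac{\|M_k\|}{\sqrt{k!}}\le\min\Big\{C^k(h+\eta),\frac{2R^k}{\sqrt{k!}}\Big\}\le(h+\eta)^{1-\delta}\,\frac{C^k}{(k!)^{\delta/2}}\,.
\]
Multiplying by $3^{k/2}$ and summing over $k$ proves the lemma. \qed

\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}

For a subset $S$ of a Hilbert space, let $w(S)=\E\sup_{x\in S}\langle g,x\rangle$ be its Gaussian width, where $g$ is isonormal. Let $\mathrm{rad}(S)=\sup_{x\in S}\|x\|$. For symmetric $S$ we have $\mathrm{rad}(S)\le\sqrt{\pi/2}\,w(S)$. Orthogonal projections do not increase $w$, and convex hulls preserve it. We use five facts. The inequalities of Maurey, Sudakov and Chevet can be found in \citet{Vershynin}.

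\begin{enumerate}
\item[(a)] (Maurey.) If $S$ is finite and $\rho<\mathrm{rad}(S)$, then
$\log\mcN(\mathrm{conv}\,S,\rho)\le2\,(\mathrm{rad}(S)/\rho)^2\log|S|$.

\item[(b)] Suppose $S$ spans at most $D$ dimensions, $w(S)\le w$, and $\sigma\ge1/2$. Then, for all $\rho>0$,
\[
 \log\mcN(S,\rho)\le\big(C\,w\,D^{\sigma-1/2}/\rho\big)^{1/\sigma}\,.
\]
Indeed, put $x=w/(\rho\sqrt D)$. If $x\le1$, Sudakov's inequality gives $\log\mcN\le Cw^2/\rho^2=CDx^2$. If $x>1$, refining a cover of radius $w/\sqrt D$ by the volume bound gives $\log\mcN\le CD+D\log(3x)$. Both bounds are at most $CDx^{1/\sigma}$.

\item[(c)] (Chevet.) The set $S\otimes S'$ of elementary tensors satisfies
$w(S\otimes S')\le C\,(\mathrm{rad}(S)\,w(S')+\mathrm{rad}(S')\,w(S))$.
For symmetric sets, this is at most $C\,w(S)\,w(S')$.

\item[(d)] (\citealp[Theorem 9.1]{Pisier}; see also \citealp[Lemma 2.1]{LL}.) Let $e_j$ be the least radius at which $2^{j-1}$ balls cover $\mcK$. For every $m\ge1$ there is a subspace $E_m$ of dimension less than $m$ such that
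\[
 w(P_{E_m^\perp}\mcK)\le C\sum_{j\ge cm}j^{-1/2}(1+\log j)\,e_j\,,
\]
where $P$ denotes orthogonal projection and the constants are absolute. The cited form bounds $\inf\{\ell(U-U'):\mathrm{rank}\,U'<m\}$ by this sum, with $e_j$ the entropy numbers of $U^*$ and $\ell$ the Gaussian norm. Apply it to $U:\mcH\to C(\mcK)$, $Ux=\langle x,\cdot\rangle$, whose adjoint maps the unit ball onto $\mcK$. Then take $E_m=(\ker U')^\perp$.

\item[(e)] Suppose each point of $\mcM$ is a convergent sum $\sum_ix_i$ with $x_i\in\mcM_i$, and $\log\mcN(\mcM_i,\rho)\le(z_i/\rho)^{1/\sigma}$ for all $\rho>0$. Put $\theta=1/(1+\sigma)$ and $\Lambda=\sum_iz_i^\theta$, and suppose $\Lambda<\infty$. Then $\mcM$ splits into at most $\exp(\Lambda^{1+1/\sigma}\epsilon^{-1/\sigma})$ sets of diameter at most $2\epsilon$. To see this, cover $\mcM_i$ at radius $\rho_i=\epsilon z_i^\theta/\Lambda$. Then $\sum_i\rho_i=\epsilon$ and $\sum_i(z_i/\rho_i)^{1/\sigma}=\Lambda^{1+1/\sigma}\epsilon^{-1/\sigma}$.
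\end{enumerate}

\paragraph{Reduction.}
We may take $\epsilon$ small. Let $r=\lceil\log(1/\epsilon)\rceil$ and $\Phi(a)=(a^{\otimes k}/\sqrt{k!})_{k\ge0}$. The map $\Phi$ is bounded and Lipschitz on bounded sets, and
\[
 \dd(\mu,\mu')=\Big\|\int\Phi(\sqrt3\,a)\,(\mu-\mu')(da)\Big\|\,.
\]
By \eqref{eqn:P}, conditioning $\mu\in\mcP$ on $r^{\max(s,1/2)}\mcK$ moves it by $O(\epsilon)$ in $\dd$. Define
\[
 \mcC=\sqrt3\,\big(r^{\max(s,1/2)}\mcK\cap\{\|a\|\le R\}\big)\,,\qquad
 \mcM=\Big\{\int\Phi\,d\mu:\ \mu\text{ a probability on }\mcC\Big\}\,.
\]
We show that, for $\sigma<s$ arbitrarily close to $s$, the set $\mcM$ splits into at most $\exp(\epsilon^{-1/\sigma-o(1)})$ sets of diameter $O(\epsilon)$. The same is then true of $\mcP$. Choosing one law from each piece and rescaling $\epsilon$ proves the lemma.

\paragraph{The case $s\le1/2$.}
By \eqref{eqn:K}, for each $l\ge0$ the set $\mcC$ contains a net of radius $C\sqrt r\,2^{-ls}$ with at most $\exp(C2^l)$ points. Let $a^l$ be the first point of this net nearest to $a$. Then
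\[
 \Phi(a)=\Phi(a^0)+\sum_{l\ge1}\big(\Phi(a^l)-\Phi(a^{l-1})\big)\,,
\]
uniformly on $\mcC$. The $l$-th term takes at most $\exp(C2^l)$ values, each of norm at most $C\sqrt r\,2^{-ls}$. Let $\mcM_l$ be their convex hull. Since $1/\sigma>2$, fact (a) shows that (e) applies with $z_l=C\sqrt r\,2^{-l(s-\sigma)}$. This gives at most $\exp(C(\sqrt r/\epsilon)^{1/\sigma})$ sets, as required.

\paragraph{The case $s>1/2$.}
Fix $\sigma\in(1/2,s)$. By \eqref{eqn:K}, $e_j\le Cj^{-s}$, so (d) gives
\[
 w(P_{E_m^\perp}\mcK)\le C\,m^{1/2-s}(1+\log m)\,.
\]
Let $F_l=E_r+E_{2r}+\dots+E_{2^lr}$. Let $P_0$ project onto $F_0$, and let $P_l$ project onto $F_l\ominus F_{l-1}$ for $l\ge1$. Then $P_l$ has rank at most $r2^l$. Since the widths above tend to zero, so do the radii, and $a=\sum_lP_la$ on $\mcC$. Moreover,
\begin{equation}\label{eqn:wl}
 w(P_l\mcC)\le w_l:=C\sqrt r\,(\log r)\,(1+l)\,2^{l(1/2-s)}\,.
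\end{equation}
For $l=0$ this holds because $\mathrm{rad}(\mcC)\le\sqrt3R$. For $l\ge1$ it holds because $\mcC\subset\sqrt3\,r^s\mcK$ and the range of $P_l$ is orthogonal to $E_{2^{l-1}r}$.

Let $\mathbf k=(k_l)_{l\ge0}$ range over sequences of non-negative integers with $|\mathbf k|=\sum_lk_l<\infty$. By the multinomial theorem, we may identify $\Phi(a)$ isometrically with the family
\[
 \Phi_{\mathbf k}(a)=\bigotimes_l\frac{(P_la)^{\otimes k_l}}{\sqrt{k_l!}}\,.
\]
The component $\mathbf k=0$ is constant. Put $k_*=\lfloor3r/\log r\rfloor\le r$. Since $\log k_*!\sim3r$, the components with $|\mathbf k|>k_*$ have total squared norm at most $\sum_{k>k_*}(3R^2)^k/k!\le\epsilon^2$. We discard them.

For $1\le k=|\mathbf k|\le k_*$, let $\mcM_{\mathbf k}$ be the convex hull of $\Phi_{\mathbf k}(\mcC)$. It lies in a tensor product of symmetric tensor powers, of dimension at most
\[
 \prod_l\binom{r2^l+k_l-1}{k_l}\le\prod_l\frac{(r\,2^{l+1})^{k_l}}{k_l!}\,.
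\]
By (c), its width is at most $\prod_l(Cw_l)^{k_l}/\sqrt{k_l!}$. Put $y_l=2^{-l(s-\sigma)/(4\sigma)}$, so that $(1+l)\,2^{-l(s-\sigma)}\le Cy_l^{2\sigma}$. By (b) and \eqref{eqn:wl}, the covering hypothesis of (e) holds with
\[
 z_{\mathbf k}=(C\,r^\sigma\log r)^k\prod_l\Big(\frac{y_l^{2k_l}}{k_l!}\Big)^{\sigma}
 \le(C\log r)^k\,\Big(\frac{r^k}{k!}\Big)^{\sigma}\prod_ly_l^{\sigma k_l}\,.
\]
The inequality uses $\prod_ly_l^{k_l}/k_l!\le(\sum_ly_l)^k/k!$. Finally,
\[
 \sum_{|\mathbf k|=k}\prod_ly_l^{\theta\sigma k_l}\le C^k\,,\qquad
 \frac{r^k}{k!}\le\Big(\frac{er}{k_*}\Big)^{k_*}\le(C\log r)^{k_*}\,.
\]
Hence $\Lambda=\sum_{\mathbf k}z_{\mathbf k}^\theta\le k_*(C\log r)^{Ck_*}=e^{o(r)}=\epsilon^{-o(1)}$, and (e) gives the claim. \qed

\subsection{Proof of Proposition \ref{prop:lower}}\label{app:lower}

Choose $c_0\in(0,1]$ so that $\mcK'=c_0\mcK$ has radius at most $R$. Point masses on $\mcK'$ belong to $\mcP$. Pick $d$ actions whose images $\phi_1,\dots,\phi_d$ form a basis of $\R^d$. Under the $j$-th constant strategy, the paths $a$ and $a'$ give Gaussian shifts at distance $\|\phi_j\cdot(a-a')\|$. As $\mcK'$ is bounded,
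\begin{equation}\label{eqn:sep}
 \sup_\nu\TV(\P^\nu_{\delta_a},\P^\nu_{\delta_{a'}})\ge c\,\|a-a'\|\,,\qquad a,a'\in\mcK'\,.
\end{equation}

We now follow \citet{YB}. Since $|\phi|\le1$, the laws of all $N$ episodes under $a$ and $a'$ have relative entropy at most $N\|a-a'\|^2/2$, for any learner. Compare each law with the uniform mixture over an $\epsilon_N$-net of $\mcK'$. For any prior on $\mcK'$, the mutual information between $a$ and the data is then at most
\[
 \log\mcN(\mcK',\epsilon_N)+N\epsilon_N^2/2\le C\,\epsilon_N^{-1/s}\,.
\]
Take the uniform prior on a maximal $\rho\,\epsilon_N$-separated subset of $\mcK'$. The logarithm of its size is at least $c\,(\rho\,\epsilon_N)^{-1/s}$. For a small fixed $\rho$, Fano's inequality shows that every rule misidentifies $a$ with probability at least $1/2$. The result follows from \eqref{eqn:sep} and the triangle inequality for $\sup_\nu\TV$. \qed

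\subsection{Proof of Proposition \ref{prop:regret}}\label{app:regret}

For (i), explore during the first $N_0=\lceil N^{(2s+1)/(3s+1)}\rceil$ episodes and form $\widehat\mu$ from them as in Proposition \ref{prop:main}. Afterwards, play a strategy within $1/N$ of optimal for $\widehat\mu$. By Lemmas \ref{lem:all} and \ref{lem:entropy}, it can be chosen measurably from a finite list. Each exploratory episode costs at most $C$, so
\[
 \mcR_N(\mu)\le C\,N_0+C\,N\,N_0^{-\frac s{2s+1}+\delta}+1\le C\,N^{\frac{2s+1}{3s+1}+\delta}\,.
\]

For (ii) we use Assouad's method \citep{Tsybakov}. Fix a smooth nonzero $g:\R\to[0,1]$ supported in $(0,1)$. For $m\ge1$ and $\omega\in\{-1,1\}^m$, put
\begin{equation}\label{eqn:bumps}
 h=c_0\,m^{-s}\,,\qquad g_j(t)=h\,g(mt/T-j)\,,\qquad a_\omega=\sum_{j=0}^{m-1}\omega_j\,g_j\,.
\end{equation}
For small $c_0$, independent of $m$, all the point masses $\delta_{a_\omega}$ lie in $\mcP$. Let $b=\int g_j\,dt$, which is a constant multiple of $m^{-s-1}$. Define
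\[
 S_j=\sum_{n\le N}\int_{jT/m}^{(j+1)T/m}(\nu'^{\,n}_t)^2\,dt\,,\qquad
 Q_j=\frac1{Nb}\sum_{n\le N}\int_0^Tg_j(t)\,\nu''^{\,n}_t\,dt\in[-1,1]\,.
\]
The optimal value is $mb$, so
\[
 \mcR_N(\delta_{a_\omega})=\sum_j\E_\omega\big[S_j+Nb\,(1-\omega_jQ_j)\big]\,.
\]

Let $\omega'$ differ from $\omega$ only in coordinate $j$. The relative entropy of the data under $\omega$ with respect to $\omega'$ is at most $2h^2\,\E_\omega[S_j]$. Either $\E_\omega[S_j]>1/(4h^2)$, or Pinsker's inequality bounds the total variation distance by $1/2$. In the second case,
\[
 \E_\omega[1-\omega_jQ_j]+\E_{\omega'}[1-\omega'_jQ_j]\ge1\,.
\]
Averaging over $\omega$, the regret is at least
\[
 \frac m2\min\Big\{\frac1{4h^2},Nb\Big\}\ge c\,\min\{m^{2s+1},Nm^{-s}\}\,.
\]
The choice $m=\lceil N^{1/(3s+1)}\rceil$ gives the first bound.

For the second, regard $\widetilde\nu$ as episode $N+1$. Include that episode in $S_j$, and define $Q_j$ from it alone. Take the least $m$ with $(N+1)T/m\le1/(4h^2)$, which is of order $N^{1/(2s+1)}$. The second case then always holds, and the average loss is at least $mb/2\ge c\,N^{-s/(2s+1)}$. \qed

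\subsection{Proof of Proposition \ref{prop:cold}}\label{app:cold}

Choose $k\ge1$ with $2\beta(k+1)>1$. Let $g_1,\dots,g_k$ be smooth nonzero functions supported in disjoint subintervals of $[0,T/2]$. Let $g_0=\theta g$, where $g$ is smooth, nonzero, $[0,1]$-valued and supported in $[T/2,T]$. Put $A=\sum_{j=0}^k\xi_jg_j$ with signs $\xi_j$. Under $\mu^{(0)}$ the signs are independent and fair. Under $\mu^{(1)}$ they are conditioned on $\prod_{j=0}^k\xi_j=1$. Scale $g_1,\dots,g_k$ so that both laws lie in $\mcP$ for all small $\theta>0$, and set $K=2\theta^2\sqrt T$.

\paragraph{The two values.}
The supports are disjoint, so under $\mu^{(0)}$ the signs are independent given $\mcF_t$, with means $M^j_t=\tanh(\int_0^tg_j\,\nu\,dY)$. By It\^o's formula, the martingale $M^j$ has quadratic variation at most $\int_0^tg_j^2\nu^2\,dr$. In particular $\E[(M^0_t)^2]\le\theta^2\,\E\|\nu\|^2$, and the Cauchy--Schwarz inequality gives
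\[
 J^\nu_{\mu^{(0)}}=\E\int_0^Tg_0\,M^0\,\nu\,dt-K\,\E\|\nu\|^2\le-\theta^2\sqrt T\;\E\|\nu\|^2\,.
\]
This proves (i).

Under $\mu^{(1)}$, play $\nu=1$ up to $T/2$ and $\nu=\prod_{j=1}^k\mathrm{sign}(\int g_j\,dY)$ afterwards. The signs $\xi_1,\dots,\xi_k$ are independent, their product is $\xi_0$, and each is guessed correctly with probability above $1/2$. The value is thus $c\,\theta-2\theta^2T^{3/2}$, with $c>0$ independent of $\theta$. Fix $\theta$ so small that this is positive. Then $J^*_{\mu^{(1)}}>0$.

\paragraph{Information in one episode.}
The density of $\mu^{(1)}$ with respect to $\mu^{(0)}$ is $1+\prod_j\xi_j$. Hence
\[
 L^\nu_{\mu^{(1)}}/L^\nu_{\mu^{(0)}}=1+\Delta\,,\qquad\Delta=\prod_{j=0}^kM^j_T\in(-1,1)\,,
\]
and $\Delta$ has mean zero under $\mu^{(0)}$. Suppose $\|\nu\|\le\rho$ on every path. Each $M^j$ moves only on its own interval, where its conditional variance is at most $C\rho^2$. Conditioning successively at the start of each interval gives $\E[\Delta^2]\le C\rho^{2k+2}$ under $\mu^{(0)}$.

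\paragraph{Linear regret.}
Let $\P^{(0)}$ and $\P^{(1)}$ be the laws of all episodes under $\mu^{(0)}$ and $\mu^{(1)}$. By hypothesis, for some $\rho$ the event $\Omega_\rho=\{\|\nu^n\|\le\rho\,n^{-\beta}\text{ for all }n\}$ has $\P^{(0)}(\Omega_\rho)>0$.

Temporarily modify the learner so that she plays zero forever once $(\int_0^t(\nu^n_r)^2dr)^{1/2}$ reaches $2\rho\,n^{-\beta}$ in some episode $n$. This changes neither $\Omega_\rho$ nor its probability under either law. For the modified learner, the variables $\Delta_n$ of the successive episodes are $\P^{(0)}$-martingale differences with $\sum_n\E[\Delta_n^2]<\infty$. Both $\sum_n\Delta_n$ and $\sum_n\Delta_n^2$ then converge almost surely. The likelihood ratio $\prod_n(1+\Delta_n)$ therefore has a strictly positive limit, which implies $\P^{(0)}\ll\P^{(1)}$. Hence $\P^{(1)}(\Omega_\rho)>0$.

Return to the original learner and work under $\P^{(1)}$. By L\'evy's zero-one law, the probability of $\Omega_\rho$ given the first $n-1$ episodes tends to one almost surely on $\Omega_\rho$. Since $\|\nu^n\|\le\sqrt T$, the conditional mean of $\|\nu^n\|$ tends to zero there. Every strategy satisfies $J^\nu_{\mu^{(1)}}\le R\,\E\|\nu\|$, and the regret of each episode is non-negative. Fatou's lemma now gives
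\[
 \liminf_{n\to\infty}\E\big[J^*_{\mu^{(1)}}-J^{\nu^n}_{\mu^{(1)}}\big]\ge J^*_{\mu^{(1)}}\;\P^{(1)}(\Omega_\rho)>0\,,
\]
which proves (ii). \qed

\subsection{Proof of Proposition \ref{prop:known}}\label{app:known}

We have $V'_t=-2p_tA_t-\gamma b_tV_t$ and $V_T=0$. Apply It\^o's formula to $p_tX_t^2+V_tX_t$ in the filtration enlarged by $A$, in which $W$ is still a Brownian motion. With $\chi_t=\nu_t-b_tX_t$, this gives
\[
 J^\nu_\mu=\E_\mu\Big[p_0x_0^2+V_0x_0+\int_0^T(p_t+V_tA_t)\,dt\Big]+\E_\mu\int_0^T\big(\gamma V_t\chi_t-K_t\chi_t^2\big)\,dt\,.
\]
The first term does not depend on $\nu$. In the second we may replace $V_t$ by $h^\mu_t$. Completing the square recovers the optimal control of \citet{DJ}, and shows that
\begin{equation}\label{eqn:square}
 J^*_\mu-J^\nu_\mu=\E_\mu\int_0^TK_t\Big(\chi_t-\frac{\gamma\,h^\mu_t}{2K_t}\Big)^2dt\,.
\end{equation}

\paragraph{Upper bound.}
Let $F_t=\int_t^T\kappa(t,r)\,dY_r$. For any $\mu'\in\mcP$, under $\P_{\mu'}(\cdot\,|\,\mcF_t)$ this is the sum of the bounded variable $V_t$ and an independent centered Gaussian. It thus has mean $h^{\mu'}_t$ and satisfies $\log\E_{\mu'}[e^{x(F_t-h^{\mu'}_t)}\,|\,\mcF_t]\le Cx^2$ for all real $x$. The Donsker--Varadhan inequality, optimized over $x$, gives
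\[
 (h^\mu_t-h^{\mu'}_t)^2\le C\,\KL\big(\P_\mu(\cdot\,|\,\mcF_t)\,\|\,\P_{\mu'}(\cdot\,|\,\mcF_t)\big)\,.
\]
By the chain rule, $\E_\mu[(h^\mu_t-h^{\mu'}_t)^2]\le C\,\KL(\P_\mu\|\P_{\mu'})$. Take $\mu'=\mu_n$ and combine \eqref{eqn:square} with \eqref{eqn:sumKL}, which does not involve the criterion.

\paragraph{Lower bound.}
As $B\ne0$, there is $T_1\in(T/2,T)$ such that $p$ does not vanish on $[T_1,T]$. Let $g_*\ge0$ be a small smooth nonzero function supported there. Define $g_j$ and $a_\omega$ by \eqref{eqn:bumps} with $T/2$ in place of $T$, and put $\rho=\|g_j\|$. Take the least $m$ with $4N\rho^2\le1$. Then $m$ is of order $N^{1/(2s+1)}$ and $N\rho^2\ge c$. Let $\mu_\omega$ be the law of $\xi\,(a_\omega+g_*)$, with $\xi$ a fair sign. For small $c_0$ it belongs to $\mcP$.

For $t\in[T/2,T_1]$,
\[
 h^{\mu_\omega}_t=\tanh\Big(\int a_\omega\,dY\Big)\int_{T_1}^T\kappa(t,r)\,g_*(r)\,dr\,,
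\]
and the last factor is bounded away from zero. On $\mcF_t$, the density of $\P_{\mu_\omega}$ is $\cosh(\int a_\omega\,dY)\,e^{-\|a_\omega\|^2/2}\ge e^{-R^2/2}$. By \eqref{eqn:square}, the regret of an episode given the earlier ones is at least
\[
 c\int_{T/2}^{T_1}\E^0\Big[\Big(\widetilde\chi_t-\tanh\int a_\omega\,dY\Big)^2\Big]\,dt\,,
\]
where $\widetilde\chi_t$ is $\chi_t$ times a deterministic factor that does not depend on $\omega$.

The variables $Z_j=\rho^{-1}\int g_j\,dY$ are orthonormal under $\P^0$. Gaussian integration by parts gives $\E^0[Z_j\tanh\int a_\omega\,dY]=\vartheta\rho\,\omega_j$, where $\vartheta=\E^0[\mathrm{sech}^2\int a_\omega\,dY]\ge c$ does not depend on $\omega$. By Bessel's inequality, the integrand above is at least
\[
 \sum_j\big(\E^0[\widetilde\chi_tZ_j]-\vartheta\rho\,\omega_j\big)^2\,.
\]
The coefficients $\E^0[\widetilde\chi_tZ_j]$ are functions of the earlier episodes. Flipping $\omega_j$ changes the law of those episodes by at most $2N\rho^2\le1/2$ in relative entropy, and so by at most $1/2$ in total variation. Averaged over $\omega$, each term therefore has expectation at least $\vartheta^2\rho^2/2$. Summing over $j$ and over episodes gives an average regret of at least $c\,Nm\rho^2\ge c\,N^{1/(2s+1)}$. \qed

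\begin{thebibliography}{99}

\bibitem[Basei et~al.(2022)]{BGHZ}
Basei, M., X.~Guo, A.~Hu, and Y.~Zhang (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. \emph{Journal of Machine Learning Research} 23.

\bibitem[Carl et~al.(1999)]{CKP}
Carl, B., I.~Kyrezi, and A.~Pajor (1999). Metric entropy of convex hulls in Banach spaces. \emph{Journal of the London Mathematical Society} 60, 871--896.

\bibitem[Casgrain and Jaimungal(2019)]{CJ}
Casgrain, P. and S.~Jaimungal (2019). Trading algorithms with learning in latent alpha models. \emph{Mathematical Finance} 29, 735--772.

\bibitem[Chen and Wu(2026)]{CW}
Chen, J. and Y.~Wu (2026). Sharp regret-Hellinger bounds for Gaussian empirical Bayes via polynomial approximation. arXiv:2605.02070.

\bibitem[Ciesielski et~al.(1993)]{CKR}
Ciesielski, Z., G.~Kerkyacharian, and B.~Roynette (1993). Quelques espaces fonctionnels associ\'es \`a des processus gaussiens. \emph{Studia Mathematica} 107, 171--204.

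\bibitem[Cohen et~al.(2023)]{CKM}
Cohen, S.~N., C.~Knochenhauer, and A.~Merkel (2023). Optimal adaptive control with separable drift uncertainty. arXiv:2309.07091.

\bibitem[Delaigle and Meister(2021)]{DM}
Delaigle, A. and A.~Meister (2021). Nonparametric density estimation for intentionally corrupted functional data. \emph{Statistica Sinica} 31. arXiv:1912.07879.

\bibitem[Donnelly and Jaimungal(2024)]{DJ}
Donnelly, R. and S.~Jaimungal (2024). Exploratory control with Tsallis entropy for latent factor models. \emph{SIAM Journal on Financial Mathematics} 15. arXiv:2211.07622.

\bibitem[Doss et~al.(2023)]{DWYZ}
Doss, N., Y.~Wu, P.~Yang, and H.~H. Zhou (2023). Optimal estimation of high-dimensional Gaussian location mixtures. \emph{Annals of Statistics} 51, 62--95.

\bibitem[Edmunds and Triebel(1996)]{ET}
Edmunds, D.~E. and H.~Triebel (1996). \emph{Function Spaces, Entropy Numbers, Differential Operators}. Cambridge University Press.

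\bibitem[Janson(1997)]{Janson}
Janson, S. (1997). \emph{Gaussian Hilbert Spaces}. Cambridge University Press.

\bibitem[Jia et~al.(2023)]{JPW}
Jia, Z., Y.~Polyanskiy, and Y.~Wu (2023). Entropic characterization of optimal rates for learning Gaussian mixtures. In \emph{Conference on Learning Theory}. arXiv:2306.12308.

\bibitem[Krishnamurthy et~al.(2016)]{KAL}
Krishnamurthy, A., A.~Agarwal, and J.~Langford (2016). PAC reinforcement learning with rich observations. In \emph{Advances in Neural Information Processing Systems} 29.

\bibitem[Kwon et~al.(2022)]{KECM}
Kwon, J., Y.~Efroni, C.~Caramanis, and S.~Mannor (2022). Tractable optimality in episodic latent MABs. In \emph{Advances in Neural Information Processing Systems} 35.

\bibitem[Li and Linde(1999)]{LL}
Li, W.~V. and W.~Linde (1999). Approximation, metric entropy and small ball estimates for Gaussian measures. \emph{Annals of Probability} 27, 1556--1578.

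\bibitem[Liu et~al.(2022)]{LCSJ}
Liu, Q., A.~Chung, C.~Szepesv\'ari, and C.~Jin (2022). When is partially observable reinforcement learning not scary? In \emph{Conference on Learning Theory}.

\bibitem[Neuman and Zhang(2023)]{NZ}
Neuman, E. and Y.~Zhang (2023). Statistical learning with sublinear regret of propagator models. arXiv:2301.05157.

\bibitem[Pisier(1989)]{Pisier}
Pisier, G. (1989). \emph{The Volume of Convex Bodies and Banach Space Geometry}. Cambridge University Press.

\bibitem[Szpruch et~al.(2024)]{STZ}
Szpruch, L., T.~Treetanthiploet, and Y.~Zhang (2024). Optimal scheduling of entropy regularizer for continuous-time linear-quadratic reinforcement learning. \emph{SIAM Journal on Control and Optimization} 62. arXiv:2208.04466.

\bibitem[Tsybakov(2009)]{Tsybakov}
Tsybakov, A.~B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Vershynin(2018)]{Vershynin}
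Vershynin, R. (2018). \emph{High-Dimensional Probability}. Cambridge University Press.

\bibitem[Wang et~al.(2020)]{WZZ}
Wang, H., T.~Zariphopoulou, and X.~Y. Zhou (2020). Reinforcement learning in continuous time and space: A stochastic control approach. \emph{Journal of Machine Learning Research} 21(198), 1--34.

\bibitem[Yang and Barron(1999)]{YB}
Yang, Y. and A.~Barron (1999). Information-theoretic determination of minimax rates of convergence. \emph{Annals of Statistics} 27, 1564--1599.

\end{thebibliography}
\end{document}
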